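# Computing the edge skeleton of an n-polytope from k edge directions with O(k/n + log k) oracle calls per vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P\subset\mathbb R^n$ be a full-dimensional polytope with $m$ vertices, given by an optimization oracle and by $k$ vectors that include the directions of all its edges. We compute the edge skeleton of $P$ deterministically with at most $m(k/n+\log_2k+4)$ oracle calls. The bound depends neither on the encoding length nor on the roundness of $P$, and only optimal values are used. Earlier total polynomial-time algorithms solve an oracle-defined linear program for each of $mk$ pairs of a vertex and a direction. For large $n$ and $2n^2\le k\le 2^{\sqrt n}$, we show that our bound is optimal up to a constant factor, even for randomized algorithms: some polytopes with $m=2^{\Theta(n)}$ vertices require $\Omega(mk/n)$ calls. The rest of the computation consists of $O(mk)$ explicit linear programs and elementary operations. With the recent strongly polynomial algorithms for linear programming, the total time is strongly polynomial, which answers a question of Emiris, Fisikopoulos and Gärtner for optimization oracles.

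## 1 Introduction

Many polytopes are known neither by their vertices nor by their facets, but through a subroutine that maximizes linear functions over them. Such a subroutine is called an *optimization oracle*. It determines the polytope, which can be reconstructed with $O(m+f)$ calls, where $m$ and $f$ are the numbers of vertices and facets [6]. However, $f$ may be exponential in $m$, so this is not efficient if we only want the *edge skeleton*, that is, the vertices and the edges.

The problem becomes tractable when we also know a set $E$ of $k$ vectors that contains all edge directions. Onn and Rothblum [11] then find the vertices with $O(k^{n-1})$ calls. Emiris, Fisikopoulos and Gärtner [4] gave the first algorithm whose time is polynomial in the input and output size. It turns the optimization oracle into a separation oracle and tries every direction at every vertex. Their analysis gives $O(mk\,nL^*)$ calls, where $L^*$ is the log-ratio of the radii of balls enclosing and contained in the polar polytope. The journal version [5] replaces $L^*$ by a dependence on the encoding length of $P$, and asks for a strongly polynomial algorithm. To our knowledge these are the best earlier bounds in variable dimension. Better ones exist for special classes: for 0/1-polytopes, Merino and Mütze [10] list the vertices with $O(\log n)$ calls each, without knowing any edge directions.

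Our first contribution is an algorithm for full-dimensional polytopes that makes at most
$$m\,(k/n+\log k+4)$$
calls (Thm. 5; logarithms are binary). For $k\ge n\log n$, this improves the bound of [4] by a factor of order $n^2L^*$. The algorithm never builds a separation oracle. Its main step is a test that either discards a pair of a vertex and a direction without any call, or guarantees that the next call reveals a new vertex or discards $n$ pairs at once. The algorithm is strongly polynomial when its linear programs are solved as in [9, 12] (Cor. 6).

Our second contribution is a lower bound (Thm. 10). For large $n$ and $2n^2\le k\le2^{\sqrt n}$, the worst-case number of calls per vertex is $\Theta(k/n)$. The hard polytopes have exponentially many vertices. If $m$ is prescribed as well, we prove a bound that is tight up to a factor $O(\log m+\log^2k)$, provided that $n\ge\log(mk)$ and that $k/n^2$ and $m/(n\log k)$ exceed a constant. We do not determine the complexity in fixed dimension or for $k$ much smaller than $n^2$.

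Several ingredients are known. The hyperplane arrangement defined by $E$ is the tool of [11]. Testing candidates against the extreme elements found so far is Clarkson's technique [3]. Finding an edge by moving the objective along a line goes back to Gass and Saaty [7], and was used with oracles by Chubanov [2]. The lower bound builds on Jeroslow's observation [8] that an inequality valid for the even vertices of a cube cuts off at most one odd vertex.

**Applications.** Minkowski sums are a motivating example in [4]. The optimal value over a sum is the sum of the optimal values over the summands, and each edge of the sum is parallel to an edge of a summand. Thus Thm. 5 gives the following.

**Proposition 1** *Let $P=P_1+\dots+P_r\subset\mathbb R^n$ be full-dimensional with $m$ vertices. Given an optimization oracle for each $P_i$, and $k$ vectors that include the edge directions of all summands, the edge skeleton of $P$ can be computed with at most $m(k/n+\log k+4)$ calls to each oracle.*

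## 2 Polytope oracles

Throughout, $P\subset\mathbb R^n$ is a full-dimensional polytope with $m$ vertices, and $n\ge2$. A set $E$ of $k$ nonzero, pairwise non-parallel vectors *covers* $P$ if every edge of $P$ is parallel to one of them. Then $k\ge n$. The *direction* of an edge $[u,w]$ at $u$ is the element of $\pm E$ that is a positive multiple of $w-u$. We denote unit vectors by $f_i$.

Given $c\in\mathbb R^n$, the optimization oracle returns a point of $P$ that maximizes $c\cdot x$. Our algorithm uses only the value
$$h_P(c)=\max\{c\cdot x:x\in P\},$$
while our lower bounds hold even if the oracle returns an optimal vertex. One call decides whether a known vertex maximizes $c$. We shall often use the standard criterion that a vertex $u$ maximizes $c$ if and only if $c\cdot e\le0$ for every edge direction $e$ at $u$.

Time is measured in arithmetic operations and comparisons, and $T$ is the time to obtain $h_P(c)$. We write $\mathrm{LP}(n,q)$ for the time to find a vertex of a polyhedron in $\mathbb R^n$ given by at most $q$ constraints of rank $n$, or to report that it is empty. We assume that this is nondecreasing in $q$ and at least $nq$.

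From any point of such a polyhedron, a vertex is reached in $O(n^2q)$ operations by the usual *rounding* procedure. It moves along a line on which the tight constraints remain tight, until an independent one becomes tight, and repeats this at most $n$ times.

A vector $c$ is *generic* if $c\cdot e\ne0$ for all $e\in E$. In that case we put
$$S(c)=\{e\in\pm E:c\cdot e<0\},\qquad |S(c)|=k.$$
The optimal face for a generic $c$ has no edge, so it is a vertex $u$. We call $c$ a *witness* for $u$. All edge directions at $u$ lie in $S(c)$. Hence $u$ maximizes every $c'$ with $c'\cdot e\le0$ for all $e\in S(c)$. In particular $S(c)$ determines $u$, so $m\le2^k$.

To keep numbers small, we store only *reduced* witnesses. These are obtained by scaling $c$ into $\{y:y\cdot e\le-1\text{ for all }e\in S(c)\}$ and rounding to a vertex, at a cost of $O(n^2k)$.

**Lemma 2** *Given $c\in\mathbb R^n$ and a finite set $X\subset\mathbb R^n$ with $|X|\ge2$, we can compute in time $O(n|X|\log|X|)$ a vector $c'$ that takes distinct values on $X$, such that $c\cdot x<c\cdot x'$ implies $c'\cdot x<c'\cdot x'$ for $x,x'\in X$.*

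*Proof.* By sorting each coordinate, find the smallest and largest nonzero values $\delta$ and $\Delta$ of $|x_i-x_i'|$ over all $i$ and $x,x'\in X$. Let $\lambda=1+\Delta/\delta$ and $g=(1,\lambda,\dots,\lambda^{n-1})$. If $j$ is the last coordinate in which $x$ and $x'$ differ, then
$$|g\cdot(x-x')|\ge\delta\lambda^{j-1}-\Delta\frac{\lambda^{j-1}-1}{\lambda-1}=\delta>0.$$
Let $\mu$ be the least positive difference between two values of $c$ on $X$, or $\mu=1$ if there is none. Let $M$ be the largest difference between two values of $g$ on $X$. Then $c'=c+\frac{\mu}{2M}g$ has both properties. ∎

**Lemma 3 (Pivot)** *Suppose that $E$ covers $P$. Given a vertex $u$, a witness $c_u$ for it, and a vector $c$ that $u$ does not maximize, we can compute a neighbor $w$ of $u$ with $c\cdot w>c\cdot u$, and a reduced witness for $w$. This takes at most $\lceil\log k\rceil+1$ calls and $O(nk\log k+n^2k)$ further operations.*

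*Proof.* Let $e_1,\dots,e_r$ be the elements $e\in S(c_u)$ with $c\cdot e>0$, rescaled so that $c\cdot e_i=1$. One of them is parallel to an improving edge at $u$ and points along it, so $1\le r\le k$.

Apply Lemma 2 to $c_u$ and $\{0\}\cup E\cup\{e_1,\dots,e_r\}$. We obtain a generic $c_0$ with $S(c_0)=S(c_u)$ for which the numbers $t_i=-c_0\cdot e_i$ are positive and distinct. Sort them so that $t_1<\dots<t_r$. For $t\ge0$, the vector $c(t)=c_0+tc$ is generic unless $t=t_i$ for some $i$. The only direction of $E$ orthogonal to $c(t_i)$ is that of $e_i$.

Put $s_0=0$, $s_r=t_r+1$, and $s_i=(t_i+t_{i+1})/2$ for $0<i<r$. The vertex $u$ maximizes $c(s_0)$. It does not maximize $c(s_r)$, which is positive on all $e_i$. Bisection with at most $\lceil\log r\rceil$ calls finds an index $i$ such that $u$ maximizes $c(s_{i-1})$ but not $c(s_i)$.

Let $w\ne u$ be the maximizer of $c(s_i)$. Both $u$ and $w$ maximize $c(t_i)$. All edges of the optimal face of $c(t_i)$ are parallel to $e_i$, so this face is the edge $[u,w]$. Thus $w=u+\theta e_i$. We have $\theta>0$, because $c_0\cdot(w-u)$ and $c_0\cdot e_i$ are both negative. Hence $c\cdot w>c\cdot u$.

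One more call gives $\theta$, from
$$h_P(c(s_i))=c(s_i)\cdot u+\theta(s_i-t_i).$$
Finally, we reduce the witness $c(s_i)$. ∎

## 3 Computing the edge skeleton

The input is an oracle for $P$ and a set $E$ that covers $P$. The number $m$ is not known in advance. The bound to be improved is the following.

**Proposition 4** [4, Thm. 5] *If $k=O(m^2)$, the edge skeleton can be computed in time $O\big(m^3(nL^*T+n^{3.38}L^*+\mathrm{LP}(n,m))\big)$.*

All our linear programs concern polyhedra of the form
$$\Pi(u,e,W)=\{c\in\mathbb R^n:\ c\cdot e=1,\ \ c\cdot(w-u)\le0\text{ for all }w\in W\},$$
where $u$ is a vertex and $W$ is a set of vertices. They have the following property:

> $(*)$ If $[u,v]$ is an edge, $e$ is a positive multiple of $v-u$, and $v\notin W$, then $\Pi(u,e,W)\neq\emptyset$.

Indeed, let $[u,v]$ be the optimal face of $g$. Then $g\cdot e=0$, and $g\cdot(w-u)<0$ for all $w\in W\setminus\{u\}$. For small $\varepsilon>0$, a positive multiple of $g+\varepsilon e$ lies in $\Pi(u,e,W)$.

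**The algorithm.** We maintain a set $V$ of known vertices. For each $u\in V$ we store:

- a reduced witness $c_u$;
- a list $A_u$ of *open* directions, equal to $S(c_u)$ when $u$ is inserted;
- the set $N_u$ of all $w\in V\setminus\{u\}$ such that $w-u$ is parallel to a vector of $E$, each labeled with the corresponding element of $\pm E$.

The set $N_u$ contains all known neighbors of $u$. A line contains at most two vertices, so $|N_u|\le k$. To update these sets, we keep for each $e\in E$ a balanced search tree of the projections of $V$ along $e$. An insertion into $V$ then costs $O(nk\log m)$.

*Initialization.* Lemma 2, applied to the zero vector and $\{0\}\cup E$, gives a generic $g$. Choose $\delta>0$ with $\delta|e\cdot f_i|<|g\cdot e|$ for all $e\in E$ and all $i$. The maximizer $v_0$ of $g$ also maximizes each $g+\delta f_i$, so $n+1$ calls give its coordinates. Insert $v_0$.

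Then repeat the following $n$ times. Choose $c\ne0$ orthogonal to $V-v_0$. If one call shows that $v_0$ maximizes $c$, replace $c$ by $-c$. As $P$ is full-dimensional, $v_0$ does not maximize the resulting vector. Pivot from $v_0$ by Lemma 3 and insert the new vertex. We end with a set $V_0$ of $n+1$ affinely independent vertices.

*Main loop.* While some list is nonempty, choose $u\in V$ and $e\in A_u$, and carry out one iteration:

1. Let $W=(N_u\cup V_0)\setminus\{u\}$. If $\Pi(u,e,W)$ is empty, delete $e$ from $A_u$ and end the iteration. Otherwise compute a vertex $c$ of this polyhedron. Let $B$ consist of $u$ and $n-1$ points $w\in W$ with $c\cdot w=c\cdot u$.
2. Test whether some $x\in B$ satisfies both $c\cdot e'\le0$ for all $e'\in A_x$, and $c\cdot w\le c\cdot x$ for all $w\in N_x$. If so, delete $e$ from $A_u$ and end the iteration.
3. Call the oracle on $c$. If $u$ maximizes $c$, delete from each list $A_x$ with $x\in B$ all $e'$ with $c\cdot e'>0$, and end the iteration.
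4. Pivot from $u$ with the vector $c$, and insert the resulting vertex.

Step 1 is well defined. Since $W-u$ spans $\mathbb R^n$, the constraints have rank $n$, and at a vertex $c$ at least $n-1$ of the inequalities are tight.

*Edges.* After the loop, for each $u\in V$ and $w\in N_u$, report $[u,w]$ as an edge if
$$\Pi\big(u,\ w-u,\ (N_u\cup V_0)\setminus\{u,w\}\big)\ne\emptyset .$$

We also consider a *plain variant*, which omits Step 2 and, in Step 3, deletes only $e$ from $A_u$.

**Correctness.** Both versions maintain the following invariant:

> (I) If $[x,v]$ is an edge with $x\in V$ and $v\notin V$, then its direction at $x$ belongs to $A_x$.

Insertions preserve (I), since $S(c_x)$ contains all edge directions at $x$. A deletion in Step 1 preserves it by $(*)$, because $W\subseteq V$.

Suppose that the test in Step 2 succeeds for $x$. Each edge at $x$ leads to a vertex of $N_x$ or, by (I), has its direction in $A_x$. No such edge improves $c$, so $x$ maximizes $c$. As $c\cdot u=c\cdot x$, so does $u$. Since $c\cdot e=1$, the vector $e$ is not an edge direction at $u$, and it may be deleted.

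If $u$ maximizes $c$ in Step 3, then every $x\in B$ does. So none of the directions deleted from $A_x$ is an edge direction at $x$.

The vertex $w$ found in Step 4 is new. Otherwise, being a neighbor of $u$, it would lie in $N_u\subseteq W$. This would give $c\cdot w\le c\cdot u$, contrary to Lemma 3.

Thus every iteration deletes an open direction or inserts a vertex, and there are at most $mk+m$ iterations. At the end, (I) shows that no edge leaves $V$. The edge skeleton is connected, so $V$ contains all vertices and $N_u$ contains all neighbors of $u$.

By $(*)$, every edge is reported. Conversely, suppose that $[u,w]$ is reported, and let $c$ be a point of the corresponding polyhedron. Then $u$ does not maximize $c$, so some neighbor of $u$ improves $c$. The constraints exclude every element of $N_u$ except $w$. Hence $w$ is a neighbor.

**Number of calls.** Consider an iteration of the full algorithm that ends in Step 3. Every $x\in B$ maximizes $c$, so it satisfies the second condition of Step 2. The test failed, so every $x\in B$ has an open direction $e'$ with $c\cdot e'>0$. Therefore this iteration deletes at least $|B|=n$ open directions. Only $mk$ are ever created, so there are at most $mk/n$ such iterations.

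The vertex $v_0$ costs $n+1\le m$ calls. Each other vertex costs one test and one pivot, that is, at most $\lceil\log k\rceil+2$ calls. No other calls are made, and the total is at most
$$mk/n+m+(m-1)(\lceil\log k\rceil+2)\le m(k/n+\log k+4).$$
For the plain variant, the term $mk/n$ becomes $mk$.

**Time.** Put $q=\min\{m,3k\}$. There are $O(mk)$ linear programs, each with at most $\min\{m,k+n+2\}\le q$ constraints.

Pivoting to a vertex and inserting it takes $O(nk\log k+n^2k+nk\log m)$ operations. Since $n\le q$ and $\log m\le q$, this is $O(k(n\log k+\mathrm{LP}(n,q)))$. The $O(n^4)$ operations of linear algebra in the initialization are absorbed by $mk\,\mathrm{LP}(n,q)$.

In the full algorithm, Steps 2 and 3 take $O(nk)$ further operations. We compute the signs of $c$ on $E$ once, and look them up for the at most $2k$ entries of $A_x$ and $N_x$, for each $x\in B$. We have proved the following.

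**Theorem 5** *Let $P\subset\mathbb R^n$ be a full-dimensional polytope with $m$ vertices, given by an optimization oracle and a covering set of $k$ vectors. Let $q=\min\{m,3k\}$.*

*(a) The algorithm computes the edge skeleton with at most $m(k/n+\log k+4)$ oracle calls and $O\big(mk(\mathrm{LP}(n,q)+nk)\big)$ further operations.*

*(b) The plain variant computes it in total time $O\big(mk(T+\mathrm{LP}(n,q)+n\log k)\big)$. For $k=O(m^2)$ this is $O\big(m^3(T+\mathrm{LP}(n,m))\big)$.*

Part (b) removes both terms involving $L^*$ from Prop. 4, leaving only $T$ in their place. Part (a) saves a further factor $n$ on the leading oracle term, at the price of the term $nk$.

The next corollary is our only use of the following recent theorem, due to OpenAI [12] and sharpened in [9, Thm. 1]. A linear program with $n$ variables and $q$ constraints can be solved deterministically with $\mathrm{poly}(n,q)$ arithmetic operations and comparisons, and on rational input all intermediate numbers have polynomial size.

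**Corollary 6** *Under the hypotheses of Thm. 5, the edge skeleton can be computed with $m\cdot\mathrm{poly}(n,k)$ operations and oracle calls. On rational data, all numbers have size polynomial in $k$ and in the largest encoding length of a vector of $E$ or a vertex of $P$. The same bounds can be achieved while storing only $\mathrm{poly}(n,k)$ numbers.*

*Proof.* The theorem just quoted, followed by rounding, gives $\mathrm{LP}(n,q)=\mathrm{poly}(n,k)$. This proves the first claim.

The vectors kept between iterations are vertices of $P$, vectors of $\pm E$, and reduced witnesses. A reduced witness solves a linear system formed from $E$ alone. Each iteration starts from these data and uses a bounded number of subroutines, each of which keeps sizes polynomial. So sizes do not accumulate.

For the last claim, suppose that we are given a vertex $u$ and a reduced witness. Start from $V=V_0\cup\{u\}$ and run the plain variant on the list $A_u$ only. Each iteration deletes a direction or finds a neighbor of $u$, so there are at most $2k$ iterations. Invariant (I) at $u$ shows that all neighbors are found, with witnesses, and the edge test identifies them.

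Define the parent of $u\ne v_0$ as its lexicographically first neighbor that improves $g$. This gives a spanning tree rooted at $v_0$. Reverse search [1], used for this purpose also in [5], traverses the tree with $O(mk)$ neighborhood computations and no list of visited vertices. ∎

## 4 Lower bounds

We construct a polytope and many points outside it, such that all their edges use few directions and no query detects two of the points. The points are indexed by pairs $(\sigma,\tau)$. The number of choices for $\sigma$ will govern $m$, and the number of choices for $\tau$ will govern $k$.

Fix integers $a,b\ge3$, and put $\beta=b-\frac12$ and $\rho=\lfloor\log b\rfloor$. Let $X_0$ and $X_1$ be the sets of vectors in $\{\pm1\}^a$ with an even and an odd number of entries $-1$, respectively. Write $\sigma^l$ for $\sigma$ with its $l$-th sign changed. In $\mathbb R^b$, define
$$R=\{\pm\beta f_i:1\le i\le b\},\qquad \Theta=\{\tau\in\{\pm1\}^b:\tau_b=1\},$$
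$$\pi(\tau)=(\tau_1,\dots,\tau_\rho,0,\dots,0,2b),\qquad R'=\pi(\Theta).$$
Then $b/2<|R'|=2^\rho\le b$. In $\mathbb R^{a+b}$, define
$$G=(X_0\times R)\cup(X_1\times R'),\qquad H=X_0\times\Theta,$$
so that
$$|G|\le3b\,2^{a-1},\qquad |H|=2^{a+b-2}.$$
Let $Q=\operatorname{conv}G$, and $Q_Z=\operatorname{conv}(G\cup Z)$ for $Z\subseteq H$. These polytopes are full-dimensional, since $X_0$ affinely spans $\mathbb R^a$ and $R$ affinely spans $\mathbb R^b$.

For $x=(\sigma,\tau)\in H$, let
$$\Omega_x=\{g:g\cdot x>h_Q(g)\},$$
$$\Gamma_x=\{(\sigma,\beta\tau_if_i):1\le i\le b\}\cup\{(\sigma^l,\pi(\tau)):1\le l\le a\}\subseteq G.$$

**Lemma 7** *The sets $\Omega_x$ are nonempty and pairwise disjoint. If $g\in\Omega_x$, all maximizers of $g$ in $G$ belong to $\Gamma_x$. The vertex set of $Q_Z$ is $G\cup Z$.*

*Proof.* The vector $(2b\sigma,\tau)$ has value $2ab+b$ at $x$. Its value is at most $2ab+\beta$ at the points of $G$ with first block $\sigma$, and at most $2b(a-2)+3b$ at the others. So it belongs to $\Omega_x$.

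Let $g=(c,y)\in\Omega_x$ and $\mu=\max_i|y_i|$. Comparing $x$ with $\{\sigma\}\times R$ gives $y\cdot\tau>\beta\mu$. Hence $\mu>0$, and
$$\tau_iy_i>\beta\mu-(b-1)\mu=\mu/2\qquad\text{for all }i.$$
It follows that
$$y\cdot\pi(\tau)\ge2b\,y_b>b\mu\ge y\cdot\tau .$$
Comparing $x$ with $(\sigma^l,\pi(\tau))$ now gives
$$2\sigma_lc_l>y\cdot\pi(\tau)-y\cdot\tau>0\qquad\text{for all }l.$$
Thus $x$ is the sign vector of $g$, which proves disjointness.

These signs also locate the maximizers. The only maximizer of $c$ in $X_0$ is $\sigma$, and its maximizers in $X_1$ have the form $\sigma^l$. The maximizers of $y$ in $R$ have the form $\beta\tau_if_i$, and its only maximizer in $R'$ is $\pi(\tau)$. This proves the second claim.

By disjointness, $x\in Z$ is the unique maximizer in $Q_Z$ of any $g\in\Omega_x$. Fixing the first block to a vertex of the cube defines a face of $Q_Z$. This face is a copy of $\operatorname{conv}R'$, or of the convex hull of $R$ and a subset of $\Theta$. The points of $R'$ are the vertices of a cube. The points of $R$ are extreme in the second case because $\beta>1$. So all points of $G$ are vertices too. ∎

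**Lemma 8** *Every edge of $Q_Z$ at a vertex $x\in Z$ is parallel to $x-v$ for some $v\in\Gamma_x$. There is one set of at most*
$$a^2+30(a+b^2)\,2^b/b$$
*vectors that covers $Q_Z$ for all $Z\subseteq H$.*

*Proof.* Let an edge $[x,x']$ with $x\in Z$ be the optimal face of $g$ in $Q_Z$. Then $h_Q(g)=g\cdot x$. This is clear if $x'\in G$. If $x'\in Z$, it holds because $g$ cannot lie in both $\Omega_x$ and $\Omega_{x'}$.

For small $\varepsilon>0$, the vector $g'=g+\varepsilon(x-x')$ has $x$ as its unique maximizer in $Q_Z$, so $g'\in\Omega_x$. A maximizer $v$ of $g'$ in $G$ belongs to $\Gamma_x$ by Lemma 7. For small $\varepsilon$ it also maximizes $g$ in $G$, so it lies on the edge. This proves the first claim.

The differences $x-v$ have one of the forms
$$(0,\ \tau-\beta\tau_if_i),\qquad(\pm2f_l,\ \tau-\pi(\tau)).$$
There are at most $b2^{b-1}$ of the first kind. The vector $\tau-\pi(\tau)$ does not depend on $\tau_1,\dots,\tau_\rho$, so there are at most $2a\cdot2^{b-1-\rho}\le2a2^b/b$ of the second kind.

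Now consider an edge with endpoints $(u,w)$ and $(u',w')$ in $G$. Suppose that $u$ and $u'$ differ in at least two coordinates. Change the signs of two of these coordinates in both vectors, obtaining $\tilde u$ and $\tilde u'$. The points $(\tilde u,w)$ and $(\tilde u',w')$ belong to $G$ and have the same midpoint as the edge. Hence they lie on the edge.

Only the endpoints of the edge have their first block in $\{\pm1\}^a$, and $\tilde u\ne u$. So $(\tilde u,w)=(u',w')$. Thus the edge is parallel to some $(f_l\pm f_{l'},0)$, which accounts for at most $a^2$ directions.

If $u$ and $u'$ differ in one coordinate, there are at most $2a|R||R'|\le4ab^2$ possible directions. If $u=u'$, there are at most $3b^2\le ab^2$. Since $b^3\le4\cdot2^b$ for every integer $b\ge3$, we have $5ab^2\le20a2^b/b$. Adding up gives the bound. ∎

For a given covering set, we call a randomized algorithm *correct* if it outputs the vertex set with probability at least $2/3$ for every covered polytope and every oracle returning optimal vertices. The next lemma needs correctness only on the polytopes that it names.

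**Lemma 9** *Let $Z\subseteq H$, and let $\Delta$ be a simplex, possibly a point. Suppose that an algorithm is correct on $Q_Z\times\Delta$ and on $Q_{Z\cup\{x\}}\times\Delta$ for all $x\in H\setminus Z$, with the same covering set. Then, for some oracle for $Q_Z\times\Delta$, it makes at least $|H\setminus Z|/3$ calls in expectation.*

*Proof.* Fix oracles for $Q$ and $\Delta$ that return vertices. For any $Z'\subseteq H$, answer a query $g$ about $Q_{Z'}$ by $x$ if $g\in\Omega_x$ for some $x\in Z'$, and by the oracle for $Q$ otherwise. By Lemma 7, the answer is an optimal vertex. For a product, answer in each factor separately.

Let $x\in H\setminus Z$, and run the algorithm on $Q_Z\times\Delta$ and $Q_{Z\cup\{x\}}\times\Delta$ with the same random choices. The runs coincide unless the first one makes a query whose component in $\mathbb R^{a+b}$ lies in $\Omega_x$. The correct outputs differ, and both runs are correct with probability at least $1/3$. So the first run makes such a query with probability at least $1/3$. The sets $\Omega_x$ are disjoint, and we may sum over $x$. ∎

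**Theorem 10** *There is an absolute constant $C$ for which the following hold.*

*(a) Let $n\ge C$ and $2n^2\le k\le2^{\sqrt n}$. There are an $n$-dimensional polytope with $m=2^{\Theta(n)}$ vertices, an oracle for it, and a covering set of $k$ vectors, on which every correct algorithm makes $\Omega(mk/n)$ calls in expectation. This remains true if the algorithm is promised that $\Omega(k)$ of the vectors are actual edge directions.*

*(b) Let $k\ge Cn^2$, $m\ge Cn\log k$ and $n\ge\log(mk)$. For $n$-dimensional polytopes with at most $m$ vertices and covering sets of at most $k$ vectors, every correct algorithm needs*
$$\Omega\!\left(\frac{mk}{n(\log m+\log^2k)}\right)$$
*expected calls in the worst case.*

*Proof.* (a) Let $b\ge3$ be the largest integer with $2^b/b\le k/(120n)$. It exists because $k\ge2n^2$ and $n$ is large. By maximality,
$$2^b/b>k/(240n).$$
Also $b\le\log k\le\sqrt n$, since otherwise $2^b/b>k/\log k\ge k/\sqrt n$.

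Put $a=n-b$, so that $a\ge n/2\ge b$ and $a+b^2\le2n$. The covering set of Lemma 8 has at most $n^2+k/2\le k$ elements. Add arbitrary directions until it has $k$.

Fix $\sigma_0\in X_0$, let $Z=\{\sigma_0\}\times\Theta$, and take $P=Q_Z$. Its number of vertices satisfies
$$2^a\le m\le3b2^{a-1}+2^{b-1}\le2b2^a.$$
Since $|H\setminus Z|\ge2^{a+b-3}$, Lemma 9 gives at least
$$\frac{2^{a+b}}{24}\ge\frac m{48}\cdot\frac{2^b}b=\Omega(mk/n)$$
calls.

To check the promise, consider any $Q_{Z'}$ with $Z'\supseteq Z$. Each $x\in Z$ has at least $a+b=|\Gamma_x|$ pairwise non-parallel edges. By Lemma 8, all differences $x-v$ with $v\in\Gamma_x$ are therefore parallel to edges. They include $a2^{b-1-\rho}$ distinct vectors $(\sigma_0-\sigma_0^l,\tau-\pi(\tau))$. These all have last coordinate $1-2b$, so they are pairwise non-parallel. Their number is at least $a2^{b-1}/b>k/960$.

(b) Put $\Lambda=\log m+\log^2k$. As $\log m\le n$ and $k\ge Cn^2$, we have $k\ge160\Lambda$ for large $C$. Hence there is a largest integer $b\ge3$ with $2^b/b\le k/(60\Lambda)$. As before, $b\le\log k$ and $2^b/b>k/(120\Lambda)$.

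Let $a$ be the largest integer with $2bn2^a\le m$. Then $3\le a\le\log m$ and $2^a>m/(4bn)$. Let $\Delta$ be a simplex of dimension $t=n-a-b\ge0$.

The polytopes $Q\times\Delta$ and $Q_{\{x\}}\times\Delta$ have dimension $n$ and at most $(|G|+1)(t+1)\le m$ vertices. By Lemma 8, they have a common covering set of size at most
$$\binom{t+1}2+a^2+30\Lambda\,2^b/b\le n^2+k/2\le k.$$
Lemma 9 with $Z=\emptyset$ gives at least $2^{a+b}/12=\Omega(mk/(n\Lambda))$ calls. ∎

For $k\ge n^2$, the bound of Thm. 5(a) is $O(mk/n)$, so it is matched by Thm. 10(a). In the range of Prop. 4, take $k=m^2$ and $3\log m\le n\le m/(2C\log m)$. Then Thm. 5(a) and Thm. 10(b) place the worst-case number of calls between $\Omega(m^3/(n\log^2m))$ and $O(m^3/n)$. Unlike part (a), part (b) uses covering sets in which most vectors need not be actual edge directions.

## References

[1] D. Avis and K. Fukuda. Reverse search for enumeration. *Discrete Appl. Math.*, 65:21–46, 1996.

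[2] S. Chubanov. A generalized simplex method for integer problems given by verification oracles. *SIAM J. Optim.*, 31, 2021.

[3] K.L. Clarkson. More output-sensitive geometric algorithms. In *Proc. IEEE FOCS*, pages 695–702, 1994.

[4] I.Z. Emiris, V. Fisikopoulos, and B. Gärtner. Efficient volume and edge-skeleton computation for polytopes defined by oracles. Extended abstract.

[5] I.Z. Emiris, V. Fisikopoulos, and B. Gärtner. Efficient edge-skeleton computation for polytopes defined by oracles. *J. Symbolic Comput.*, 73:139–152, 2016. arXiv:1412.3987.

[6] I.Z. Emiris, V. Fisikopoulos, C. Konaxis, and L. Peñaranda. An output-sensitive algorithm for computing projections of resultant polytopes. In *Proc. ACM Symp. on Comp. Geom.*, pages 179–188, 2012.

[7] S. Gass and T. Saaty. The computational algorithm for the parametric objective function. *Naval Res. Logist. Quart.*, 2:39–45, 1955.

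[8] R.G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Math.*, 11:119–124, 1975.

[9] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[10] A. Merino and T. Mütze. Traversing combinatorial 0/1-polytopes via optimization. In *Proc. IEEE FOCS*, 2023. arXiv:2304.08567.

[11] S. Onn and U.G. Rothblum. The use of edge-directions and linear programming to enumerate vertices. *J. Combin. Optim.*, 14:153–164, 2007.

[12] OpenAI. Preprint on strongly polynomial linear programming, 2026, as cited in [9].
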